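# Optimal User-Level Private Stochastic Convex Optimization with One Message per User and No Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic convex optimization (SCO) with user-level differential privacy (DP) under the constraints of cross-device federated learning. Each of $n$ users holds $m$ samples and takes part only once. The server sees nothing but noisy sums over groups of at most $K$ users. Existing algorithms with the optimal central excess risk either (i) return to the same users many times or (ii) rely on a server that keeps secrets between rounds. We show that neither is needed.

First, for all Lipschitz convex losses in dimension $d$, we obtain excess risk
$$\widetilde O\left(\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon\sqrt{nKm}}\right)$$
in $O(\sqrt n)$ rounds, once $nK\ge\widetilde\Omega(d/\varepsilon^2)$. For $K=n$ this is the optimal central rate. Under a mild smoothness condition, the gradient complexity is nearly linear. Second, we prove a matching lower bound for every $K$. As a consequence, sequentially interactive shuffle protocols attain the central rate. For $m=1$, this improves their best known privacy error from $(\sqrt d/\varepsilon n)^{2/3}$ to $\sqrt d/\varepsilon n$.

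## 1 Introduction

In user-level private SCO, user $i\in[n]$ holds $Z_i\sim P^m$. The aim is to minimize
$$F(x):=\mathbb E_{z\sim P}[f(x,z)]$$
over a convex set $\mathcal X\subset\mathbb R^d$ while hiding each user's whole data set. With a trusted curator, the optimal excess risk is
$$\widetilde\Theta\left(\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}\right)\tag{1}$$
[LSA+21, BS23, AL24]. Lowy, Liu and Asi [LLA24] greatly reduced the computation needed to reach (1), and asked for fast optimal algorithms suited to federated learning. Later work treats $\ell_\infty$ geometry [GKLM25] and heavy tails [Low26], again with a trusted curator.

Two features of federated learning stand in the way. A device is online briefly and may never return, so *each user should be asked once*. Users also prefer not to trust the server, so *everything the server receives should already be private*. The usual tool is secure aggregation [BIK+17], with the noise added by the users.

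Each requirement can be met alone. Multi-pass noisy gradient methods need only private sums, but they reuse users. For $m=1$ and smooth losses there are optimal one-pass methods, but they hide either the iterates [FKT20] or exact partial sums of gradients [ZTC22, CGT24]. Cryptographic protocols have been designed specifically to carry such secret state between cohorts [BBG+24].

With both requirements, known rates are polynomially worse than (1). For $m=1$, Cheu, Joseph, Mao and Peng [CJMP22] obtain privacy error $(\sqrt d/\varepsilon n)^{2/3}$ for Lipschitz losses and $(\sqrt d/\varepsilon n)^{4/5}$ for smooth ones. They reach (1) only by reusing users. The loss has a natural explanation. Optimization takes many adaptive steps, and dividing the users among $T$ separately privatized steps multiplies the privacy error by $\sqrt T$.

> **Question 1.** Is the optimal rate (1) attainable when every user sends one message and the server sees only private sums?

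**Contribution 1.** It is, for every Lipschitz convex loss (Theorem 3.1). Our algorithm takes $O(\sqrt n)$ rounds, however large $m$ is. By comparison, the non-smooth algorithm of [LLA24] takes about $n^{3/4}m^{1/2}$ sequential steps. For $\beta$-smooth losses, our algorithm uses $\widetilde O(nm)$ gradients when $\beta$ is at most the reciprocal of the excess risk. For $n=d$, this allows $\beta\approx\sqrt{nm}$. The algorithm also runs in the sequentially interactive shuffle model, which closes the gap in [CJMP22] up to logarithms (Corollary 3.2).

| Work | Privacy error | Each user once | Server sees only private sums | Losses |
|---|---|---|---|---|
| [AL24], [LLA24, Alg. 3] | $\sqrt d/(n\sqrt m)$ | no | no | Lipschitz |
| [LLA24, Alg. 1] | $\sqrt{d/(nm)}$ | yes | no | $\beta\le\sqrt{nmd}$ |
| [FKT20], $m=1$ | $\sqrt d/n$ | yes | no | $\beta\le\sqrt n+\sqrt d$ |
| [ZTC22, CGT24], $m=1$ | $\sqrt d/n$ | yes | no | $\beta=O(1)$ |
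| [CJMP22], $m=1$ | $(\sqrt d/n)^{4/5}$ | yes | yes | $\beta=O(1)$ |
| [CJMP22], $m=1$ | $(\sqrt d/n)^{2/3}$ | yes | yes | Lipschitz |
| **Theorem 3.1**, $K=n$ | $\sqrt d/(n\sqrt m)$ | **yes** | **yes** | Lipschitz |

*Table 1. Logarithms are omitted. The Lipschitz constant, the diameter and $\varepsilon$ are set to 1.*

**Small cohorts.** The question in [LLA24] concerns systems where few users are available at a time. This limits the size of a secure sum.

> **Question 2.** What is the optimal excess risk when at most $K$ users can be aggregated together?

**Contribution 2.** The optimal privacy error is $\widetilde\Theta(\sqrt d/(\varepsilon\sqrt{nKm}))$ (Theorems 3.1 and 4.1). The lower bound allows each group to run any DP mechanism. The upper bound needs $nK\ge\widetilde\Omega(d/\varepsilon^2)$, and we show that Gaussian sums give only trivial risk below this threshold.

At $K=1$ we recover the local rate of [BS23] without its smoothness condition. For $m=1$, the same rate was known for silos of $K$ records that reuse their data over many rounds [LR23, GLZW24].

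### 1.1 Techniques

**Fresh users revisit old iterates.** Tree aggregation [DNPR10, CSS11, KMS+21] releases noisy gradient sums over dyadic time intervals. It normally requires storing exact partial sums. In our setting the iterates are public. So when an interval ends, we ask a *new* group of users for gradients at the iterates of that interval. This removes the secret state and costs a logarithmic factor in users.

**The noise acts as a heat bath.** Tree aggregation alone is not known to give (1): the analysis of [KMS+21] yields $(\sqrt d/\varepsilon n)^{1/2}$. We feed the sums to a momentum method whose step size grows slightly with depth in the tree. The step sizes are chosen so that adding privacy noise has exactly the effect of splitting a particle in thermal equilibrium. The noise then preserves a Gibbs distribution, and so cannot build up.

This construction is inspired by momentum-conserving thermostats [Lowe99]. Gibbs distributions have been used for DP SCO in [GLL22], and restarted Hamiltonian dynamics for optimization in [FW25].

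**Few rounds and user-level noise.** We run many steps in parallel by Picard iteration, as in parallel sampling [SL19, ACV24]. Its corrections are gradient differences, which need less noise, as in [ZTC22]. To gain the factor $1/\sqrt m$, each user reports a proximal step on their own empirical loss. These steps concentrate by stability [SSSS09]. Moreau smoothing also appears in [CJMP22], and our outer loop is a form of localization [FKT20].

### 1.2 Preliminaries

**Assumptions and notation.** The set $\mathcal X$ is compact and convex, with diameter at most $R$. Each $f(\cdot,z)$ is convex and $L$-Lipschitz on $\mathcal X$. Norms are Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $F^*=\min_{\mathcal X}F$. We take $0<\varepsilon\le1$, $0<\delta<1$ and $K\in[n]$. Define
$$\sigma=\frac L{\sqrt m},\qquad \Lambda=400\ln(2nm),\qquad \xi=\frac1{6n^2m},$$
$$\kappa_0=\frac{2\sqrt{2\ln(2/\delta)}}{\varepsilon},\qquad \kappa=\kappa_0\sqrt{\lceil n/K\rceil},\qquad \nu=\kappa\sqrt d.$$

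**Differential privacy.** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-*user-level DP* if $\mathbb P(\mathcal A(\mathcal D)\in S)\le e^\varepsilon\mathbb P(\mathcal A(\mathcal D')\in S)+\delta$ for all events $S$ and all $\mathcal D,\mathcal D'$ that differ in one user's data.

**Definition 1.1 (Gaussian-sum protocol).** The server repeatedly chooses a group of at most $K$ unused users, a possibly randomized query $q_i:\mathcal Z^m\to\mathbb R^d$ for each member, and a level $c>0$. It receives only
$$\sum_i\mathrm{clip}_c(q_i(Z_i))+\mathcal N(0,\kappa_0^2c^2I_d),$$
where $\mathrm{clip}_c$ projects onto the ball of radius $c$. Groups queried in parallel form one *round*.

Secure aggregation realizes this if the members add equal shares of the noise. Each user enters one sum, of sensitivity $2c$. By the Gaussian mechanism and parallel composition [DR14], *the server's entire view* is $(\varepsilon,\delta)$-user-level DP.

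We write $\mathrm{Sum}_c$ for a clipped sum over any number of users with noise exactly $\mathcal N(0,\kappa^2c^2I_d)$. The server obtains it by using at most $\lceil n/K\rceil$ groups and adding any missing variance itself.

**Local proximal steps.** For $x\in\mathbb R^d$, let
$$g_\gamma(x,Z)=\min_{x'\in\mathcal X}\Big\{\frac1m\sum_{z\in Z}f(x',z)+\frac{\|x-x'\|^2}{2\gamma}\Big\},\qquad G_\gamma(x)=\mathbb E_Z\,g_\gamma(x,Z).$$
Both functions are convex and $1/\gamma$-smooth. If $x'$ is the minimizer, then $\nabla g_\gamma(x,Z)=(x-x')/\gamma$.

### 1.3 Roadmap

Section 2 presents the momentum method. Section 3 builds the optimal protocol from it, and Section 4 gives the lower bounds. All proofs are in the appendices.

## 2 A momentum method in which privacy noise does not accumulate

Let $U:\mathbb R^d\to\mathbb R$ be $\lambda$-strongly convex and $b$-smooth, with minimum value $0$. Let $N=2^J$.

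For $t\in[N]$, let $t^-$ be $t$ with its lowest binary one erased, and set $I_t=\{t^-+1,\dots,t\}$. Let $j(t)$ be the number of ones in the binary expansion of $t$. Then $j(t^-)=j(t)-1$ and $\sum_t|I_t|\le2NJ$.

Given a noise level $s>0$, define
$$\eta_0=\eta=\frac{100}{\lambda N^2},\qquad \eta_j=\eta_{j-1}+\frac{\eta_{j-1}^2}{4J\eta},\qquad\theta=4J\eta s^2.$$
By induction, $\eta\le\eta_j\le(1+j/J)\eta\le2\eta$ for $j\le J$.

Fix a starting point $w$. Draw $x_0$ uniformly from the cube of side $\sqrt{\theta/b}$ centered at $w$, and independently draw $v_0\sim\mathcal N(0,\theta\eta I_d)$. For $t=1,\dots,N$, set
$$x_t=x_{t-1}+v_{t-1},\qquad v_t=v_{t^-}-\eta_{j(t)-1}\widehat S_t.\tag{2}$$
Here $\widehat S_t$ estimates $S_t:=\sum_{r\in I_t}\nabla U(x_r)$. The output is $\bar x=\frac1N\sum_{t=1}^Nx_t$.

**Lemma 2.1.** Let $N\ge40000\,b/\lambda$. Suppose $\widehat S_t=S_t+e_t+\zeta_t$, where $\zeta_t\sim\mathcal N(0,s^2I_d)$ is independent of $(x_0,v_0,e_1,\dots,e_t,\zeta_1,\dots,\zeta_{t-1})$. Fix numbers $\rho_t\ge0$, and let
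$$\Gamma=4J\eta\sum_t\rho_t^2+\theta\big(29Jd+2\ln(2N/\xi)\big),\qquad\Xi=1.04\,(U(w)+\Gamma).$$
With probability at least $1-\xi$, both of the following hold.

(a) For every $t\in[N]$: if $\|e_r\|\le\rho_r$ for all $r<t$, then $\|\nabla U(x_t)\|\le2\sqrt{b\,\Xi}$.

(b) If $\|e_t\|\le\rho_t$ for all $t$, then $U(\bar x)\le0.85\,(U(w)+\Gamma)$.

**Remark 2.2 (Why this gives the central rate).** The method injects $N$ independent Gaussians, yet they contribute only $\widetilde O(ds^2/(\lambda N^2))$ to $\Gamma$. Up to logarithms, this is the cost of privatizing a *single* average of $N$ gradients. The errors $e_t$ may be biased and may depend on the whole past. This allows us to estimate overlapping intervals with different users.

## 3 An optimal algorithm with one message per user

Algorithm 1 runs (2) on $G_\gamma(x)+\frac\lambda2\|x-y\|^2$, using
$$\widehat S_t=A_t+\lambda\sum_{r\in I_t}(x_r-y).\tag{3}$$
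The vector $A_t$ is a private estimate of $\sum_{r\in I_t}\nabla G_\gamma(x_r)$.

Time is cut into blocks whose length $B$ is a power of two. In the block starting at $t_0$, call an index $t$ *short* if $t_0<t<t_0+B$. Its interval $I_t$ then lies inside the block. Given $(x_{t_0},v_{t_0})$ and any values $A=(A_t)$ for the short indices, the server can run (2)–(3) up to $x_{t_0+B}$. Call the result $\mathrm{Path}(A)$.

Below, $C_0$ is a sufficiently large absolute constant.

---

**Algorithm 1:** $\mathrm{Epoch}(y,w,\gamma,\omega)$

1. Set $\lambda=\omega^2/\gamma$ and $b=2/\gamma$. Let $N=2^J$ be the least power of two that is at least $C_0(\Lambda^4/\omega^2+\Lambda^2\nu/\omega)$. Let $B$ be the largest power of two that is at most $\omega N/60$.
2. Set $c_k=30\cdot2^{-k}\sigma\sqrt\Lambda$, $\ \bar c=(\sum_{k=0}^{J-1}c_k^2)^{1/2}$ and $s=\kappa\bar c$. Draw $x_0,v_0$ as in Section 2.
3. For $t_0=0,B,\dots,N-B$:
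   - Set $A^0_t=0$ for all short $t$.
   - For $k=0,\dots,J-1$, perform one *sweep*, which takes one round:
     - Compute $x^k=\mathrm{Path}(A^k)$.
     - For each short $t$ and each $r\in I_t$, give a fresh user the query $\nabla g_\gamma(x^k_r,Z)-\nabla g_\gamma(x^{k-1}_r,Z)$. Omit the second term if $k=0$.
     - Set $A_t^{k+1}=A_t^k+\mathrm{Sum}_{c_k}$, where the sum is over these $|I_t|$ users.
   - Fix the trajectory on this block to be $x^J=\mathrm{Path}(A^J)$.
   - Let $t=t_0+B$. For each $r\in I_t$, give a fresh user the query $\nabla g_\gamma(x_r,Z)$. Set $A_t=\mathrm{Sum}_{\bar c}$ and compute $v_t$.
4. Output $\bar x$.

Users compute each gradient to accuracy $\sigma/N$, with failure probability at most $\xi$.

---

**Algorithm 2:** One-message user-level DP SCO, with accuracy parameter $\omega$

1. Choose any $y_1\in\mathcal X$ and set $l=\lceil\log_2(nm)\rceil$.
2. For $i=1,\dots,l$:
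   - Set $\gamma_i=2^{-i}R/\sigma$, $\ \omega_i=\max\{\omega,2^{-i}\}$ and $w=y_i$.
   - Repeat $\lceil7\ln(2\Lambda)\rceil$ times: $w\leftarrow\mathrm{Epoch}(y_i,w,\gamma_i,\omega_i)$.
   - Set $y_{i+1}=\Pi_{\mathcal X}(w)$.
3. Output $y_{l+1}$.

---

**Theorem 3.1 (Privacy, utility and cost of Algorithm 2).** There is an absolute constant $C$ such that the following holds. Suppose $n\ge C\Lambda^{10}$ and $nK\ge C\Lambda^{14}d\ln(2/\delta)/\varepsilon^2$. For a suitable $\omega$, Algorithm 2 is a Gaussian-sum protocol on at most $n$ users, and hence is $(\varepsilon,\delta)$-user-level DP. It satisfies
$$\mathbb EF(y_{l+1})-F^*\le\alpha,\qquad\text{where }\ \alpha=LR\cdot\widetilde O\left(\frac1{\sqrt{nm}}+\frac{\sqrt{d\ln(2/\delta)}}{\varepsilon\sqrt{nKm}}\right).$$
It takes $O(\min\{\sqrt n,\ \varepsilon\sqrt{nK/d}\})$ rounds and polynomially many subgradient evaluations. If the losses are convex and $\beta$-smooth on $\mathbb R^d$, the gradient complexity is $\widetilde O\big(nm(1+\sqrt{\beta\alpha}/L)\big)$.

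In a *sequentially interactive shuffle protocol* [CJMP22], each user takes part in one round, and the server sees that round's messages in random order.

**Corollary 3.2 (Shuffle model).** Under the conditions of Theorem 3.1 with $K=n$, there is a sequentially interactive $(\varepsilon,\delta)$-user-level DP shuffle protocol with excess risk
$$LR\cdot\widetilde O\left(\frac1{\sqrt{nm}}+\frac{\sqrt{d\ln(2/\delta)}}{\varepsilon n\sqrt m}\right).$$
For $m=1$, no condition on $n$ is needed.

**Remark 3.3 (Users who arrive one at a time).** A group's queries are all fixed before its first member answers. If the aggregator can keep running sums secret while users arrive, we may therefore take $K=n$ even when only one user is online at a time.

## 4 A matching lower bound for every group size

A *group protocol* adaptively chooses disjoint groups of at most $K$ users. From each group it receives the output of an arbitrary $(\varepsilon,\delta)$-user-level DP mechanism run on that group's data. There is no limit on computation, message length or rounds.

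**Theorem 4.1.** Let $\mathcal X$ be the ball of radius $R/2$.

(a) Suppose $\delta\le\varepsilon^2/(md)$. For every group protocol, there is a distribution over linear $L$-Lipschitz losses on which its expected excess risk is
$$\Omega\left(LR\min\left\{1,\ \frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon\sqrt{nKm}}\right\}\right).$$

(b) If $nK\le d\kappa_0^2/6$, every Gaussian-sum protocol has worst-case expected excess risk at least $LR/64$, for every $m$.

Part (a) is a fingerprinting argument [DSS+15], applied group by group in the manner of federated Fisher-information bounds [CCV24]. Part (b) is a packing argument of the kind used for concentrated DP [BS16].

## 5 Conclusion

Asking each user once and showing the server only private sums costs just logarithmic factors in user-level DP SCO, provided there are enough users and large groups are allowed. Restricting groups to $K$ users multiplies the privacy error by $\sqrt{n/K}$, and this is unavoidable.

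Two questions remain. Can the gradient complexity be nearly linear for non-smooth losses in this model? Can sums with non-Gaussian noise attain (1) efficiently with only $\widetilde O(1/\varepsilon)$ users?

# Appendix

## A More preliminaries

Let $F_\gamma(x)=\min_{x'\in\mathcal X}\{F(x')+\|x-x'\|^2/(2\gamma)\}$.

**Lemma A.1.** Replacing one sample of $Z$ changes $\nabla g_\gamma(x,Z)$ by at most $2L/m$. Moreover,
$$F_\gamma-2\gamma\sigma^2\le G_\gamma\le F_\gamma.$$

*Proof.* The local objective is $1/\gamma$-strongly convex, and replacing a sample adds a $2L/m$-Lipschitz function to it. So its minimizer $x'_Z$ moves by at most $2\gamma L/m$. This proves the first claim.

Exchanging a sample of $Z$ with an independent sample then gives
$$\mathbb E\Big[F(x'_Z)-\frac1m\sum_{z\in Z}f(x'_Z,z)\Big]\le2\gamma L^2/m,$$
which implies the lower bound on $G_\gamma$. For the upper bound, evaluate the local objective at the point attaining $F_\gamma(x)$. ∎

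**Lemma A.2.** Let $V$ be a vector-valued function of $M$ independent variables, each of which can change it by at most $a$. Then $\|V-\mathbb EV\|\le a\sqrt{M\Lambda}$ with probability at least $1-\xi$.

*Proof.* The Efron–Stein inequality gives $\mathbb E\|V-\mathbb EV\|\le a\sqrt{M/2}$. By McDiarmid's inequality, the norm exceeds its mean by more than $a\sqrt{M\ln(1/\xi)/2}$ with probability at most $\xi$. ∎

For a finite measure $Q$ and a probability measure $\pi$, write $\chi(Q|\pi)=\int(dQ/d\pi)^2\,d\pi$.

**Lemma A.3.**

1. $\chi$ does not increase if $Q$ is decreased, or if the same map is applied to both measures.
2. $Q(S)^2\le\chi(Q|\pi)\,\pi(S)$ for every event $S$.
3. Let $\pi\propto e^{-H/\theta}$. Let $T$ be a volume-preserving bijection with $H\circ T\le H+h$ holding $Q$-almost everywhere. Then $\chi(T_\#Q|\pi)\le e^{h/\theta}\chi(Q|\pi)$.
4. Let $(Y,e)$ have a sub-probability law with $Y$-marginal $Q$ and $\|e\|\le\rho$. Let $\zeta\sim\mathcal N(0,s^2I_d)$ be independent of it, and let $Q'$ be the law of $(Y,e+\zeta)$. Then
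$$\chi\big(Q'\,|\,\pi\otimes\mathcal N(0,s^2I_d)\big)\le e^{\rho^2/s^2}\chi(Q|\pi).$$

*Proof.* Item 1 follows from monotonicity and conditional Jensen. Item 2 is Cauchy–Schwarz, and item 3 is a change of variables. For item 4, condition on $Y$. Then $e+\zeta$ is a mixture of shifted Gaussians. A shift by $e$ has $\chi=\exp(\|e\|^2/s^2)$, and $\chi$ is convex in its first argument. ∎

## B Proof of Lemma 2.1

**Step 1: The particle system.** Define
$$p_t=v_t/\eta_{j(t)},\qquad u_t=p_{t^-}-S_t-p_t,\qquad\mu_j=1/\eta_{j-1}-1/\eta_j>0.$$
We view $p_t$ as the momentum of a particle of mass $1/\eta_{j(t)}$. We view $u_t$ as the momentum of a fragment of mass $\mu_{j(t)}$, split off at time $t$. The fragments exist only in the analysis.

Let $j=j(t)$. The *chain* of $t$ is the sequence $0=t_0<t_1<\dots<t_j=t$ with $t_{i-1}=t_i^-$. The intervals $I_{t_1},\dots,I_{t_j}$ partition $[t]$. The state at time $t$ is $Y_t=(x_t,p_t,u_{t_1},\dots,u_{t_j})$. Define the energy
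$$H_j(x,p,u_1,\dots,u_j)=U(x)+\frac{\eta_j}2\|p\|^2+\sum_{i=1}^j\frac{\|u_i\|^2}{2\mu_i}$$
and the probability measure $\pi_j\propto e^{-H_j/\theta}$. We abbreviate $H_{j(t)}(Y_t)$ to $H(Y_t)$.

Let $\mathcal E_t$ be the event that $\|e_r\|\le\rho_r$ for all $r\le t$ and $H(Y_r)\le\Xi$ for all $r<t$. Let $Q_t$ be the law of $Y_t$ restricted to $\mathcal E_t$, and put $\chi_t=\chi(Q_t|\pi_{j(t)})$.

**Step 2: One iteration.** Write $j=j(t)$ and $j'=j(t-1)$. The transition from $Y_{t-1}$ to $Y_t$ consists of three operations.

*Move.* Set $x'=x+\eta_{j'}p$ and then $p'=p-\nabla U(x')$. These are two shears, so the map is a volume-preserving bijection, and $x'=x_t$. Convexity gives $U(x')-U(x)\le\eta_{j'}\langle\nabla U(x'),p\rangle$. This cancels the cross term in $\frac{\eta_{j'}}2\|p'\|^2$, so the energy rises by at most $\eta\|\nabla U(x')\|^2$.

The assumption on $N$ says that $4N\eta b\le0.01$. If $H(Y_{t-1})\le\Xi$, then $\|v_{t-1}\|\le2\sqrt{\eta\Xi}$, and smoothness gives
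$$\|\nabla U(x_t)\|\le\sqrt{2b\Xi}+2b\sqrt{\eta\Xi}\le2\sqrt{b\Xi}.\tag{4}$$
In that case the energy rises by at most $4\eta b\Xi$.

*Merge.* Replace $p'$ and the fragments in positions $j,\dots,j'$ (none if $t$ is odd) by their sum $q$. The masses add up to $1/\eta_{j-1}$, so this map sends $\pi_{j'}$ to $\pi_{j-1}$. The chain of $t-1$ has $t^-$ in position $j-1$. Hence the definition of the fragments telescopes to $q=p_{t^-}-S_t$.

*Split.* By (2),
$$p_t=\frac{\eta_{j-1}}{\eta_j}\big(q-(e_t+\zeta_t)\big),\qquad u_t=q-p_t.\tag{5}$$
Under $\pi_j$, the vectors $p$ and $u_j$ are independent centered Gaussians with coordinate variances $\theta/\eta_j$ and $\theta\mu_j$. Given their sum $q$, the vector $p$ has mean $(\eta_{j-1}/\eta_j)q$ and coordinate variance
$$\frac{\theta(\eta_j-\eta_{j-1})}{\eta_j^2}=\Big(\frac{\eta_{j-1}}{\eta_j}\Big)^2s^2.$$
The equality holds by our choice of step sizes. So (5), viewed as a map of the merged state and $e_t+\zeta_t$, sends $\pi_{j-1}\otimes\mathcal N(0,s^2I_d)$ to $\pi_j$.

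To obtain $Q_t$ from $Q_{t-1}$, we restrict to $H\le\Xi$, move, merge, restrict to $\|e_t\|\le\rho_t$, and split. The noise $\zeta_t$ is independent of everything before the split. Lemma A.3 and the identity $\theta/s^2=4J\eta$ therefore give
$$\theta\ln\chi_t\le\theta\ln\chi_{t-1}+4\eta b\Xi+4J\eta\rho_t^2.\tag{6}$$

**Step 3: The energy stays bounded.** Smoothness gives $\|\nabla U(w)\|^2\le2bU(w)$. Together with the AM–GM inequality, this yields
$$U(x_0)\le1.01\,U(w)+51b\|x_0-w\|^2\le1.01\,U(w)+13d\theta.$$
The density of $x_0$ is $(b/\theta)^{d/2}$, and $\int e^{-U/\theta}\le(2\pi\theta/\lambda)^{d/2}$. The momentum $p_0$ has exactly its law under $\pi_0$. Since $b/\lambda\le2^J$, we obtain
$$\ln\chi_0\le1.01\,U(w)/\theta+(14+J)d.\tag{7}$$

The function $H_j$ is convex with minimum $0$, on a space of dimension at most $(J+2)d$. Dilating about its minimizer gives
$$\int e^{-H_j/(100\theta)}\le100^{(J+2)d}\int e^{-H_j/\theta}.$$
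By Markov's inequality, $\pi_j(H_j>\Xi)\le100^{(J+2)d}e^{-0.99\Xi/\theta}$. Combining this with (6), (7) and Lemma A.3(2),
$$2\ln\mathbb P\big(\mathcal E_t,\ H(Y_t)>\Xi\big)\le\frac{1.01\,U(w)+4J\eta\sum_r\rho_r^2-0.98\,\Xi}{\theta}+29Jd\le-2\ln\frac{2N}\xi.$$

With probability at least $1-\xi$, none of these $N+1$ events occurs. Induction then shows that $H(Y_t)\le\Xi$ whenever $\|e_r\|\le\rho_r$ for all $r\le t$. Together with (4), this proves (a).

**Step 4: Bounded energy implies progress.** We use a discrete form of the virial theorem. Suppose $H(Y_t)\le\Xi$ for all $t$, and let $x^\star$ minimize $U$. Define the total momentum and the kinetic energy by
$$P_t=p_t+\sum_iu_{t_i}=p_0-\sum_{r=1}^t\nabla U(x_r),\qquad E_t=H(Y_t)-U(x_t).$$
The total mass is $1/\eta$, so Cauchy–Schwarz gives $\|P_t\|^2\le2E_t/\eta$. Also $\|v_t\|^2\le4\eta E_t$. Hence
$$\langle v_t,P_t\rangle\le3(\Xi-U(x_t)),\qquad|\langle x_t-x^\star,P_t\rangle|\le\frac{2\sqrt{U(x_t)E_t}}{\sqrt{\lambda\eta}}\le\frac{N\Xi}{10}.$$
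By convexity,
$$\begin{aligned}\langle x_t-x^\star,P_t\rangle-\langle x_{t-1}-x^\star,P_{t-1}\rangle&=\langle v_{t-1},P_{t-1}\rangle-\langle x_t-x^\star,\nabla U(x_t)\rangle\\&\le3\Xi-3U(x_{t-1})-U(x_t).\end{aligned}$$
Summing over $t$ gives $4\sum_{t=1}^NU(x_t)\le3.2N\Xi+3\Xi$. Therefore $U(\bar x)\le0.81\,\Xi\le0.85(U(w)+\Gamma)$, which proves (b). ∎

## C Proofs of results in Section 3

**Theorem C.1 (Formal statement of Theorem 3.1).** Suppose
$$4C_0\left(\frac{\Lambda^4}{\sqrt n}+\frac{\Lambda^6\nu}n\right)\le\omega\le\frac1\Lambda.\tag{8}$$
Then Algorithm 2 uses at most $n$ users and $O(\Lambda^3/\omega)$ rounds. With probability at least $1-1/(nm)$,
$$F(y_{l+1})-F^*\le53\,\omega\sigma R.$$
Each user evaluates $O(m^2n^2)$ subgradients. For $\beta$-smooth losses, $O\big(nm(\Lambda+\sqrt{\beta\omega\sigma R}/L)\big)$ gradients suffice in total.

To deduce Theorem 3.1, take the smallest $\omega$ allowed by (8), and use $\nu/n\le\kappa_0\sqrt{2d/(nK)}$. The failure event adds at most $LR/(nm)$ to the expected risk, so we may take $\alpha=54\,\omega\sigma R$.

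By (8), the epoch length $N_i$ in phase $i$ satisfies
$$N_i\le2C_0\left(\frac{\Lambda^4}{\omega_i^2}+\frac{\Lambda^2\nu}{\omega_i}\right)\le\frac{\omega}{\omega_i}\cdot\frac n{\Lambda^4}.\tag{9}$$
In particular, every epoch has $N\le n$ and $J\le\Lambda$. We first analyze one epoch.

**Lemma C.2.** Consider $\mathrm{Epoch}(y,w,\gamma,\omega)$ with $\omega\le1$ and $N\le n$. Let $U$ be $G_\gamma+\frac\lambda2\|\cdot-y\|^2$ minus its minimum value. Suppose $U(y),U(w)\le\Lambda\gamma\sigma^2$. If the epoch uses $n'$ users, then with probability at least $1-6n'\xi$,
$$U(\bar x)\le0.85\,\big(U(w)+\gamma\sigma^2/12\big).$$

*Proof.* **Independence.** Write the final value of $A_t$ as $\sum_{r\in I_t}\nabla G_\gamma(x_r)+e_t+\zeta_t$, where $\zeta_t$ is the total Gaussian noise added at index $t$. For every $t$, we have $\zeta_t\sim\mathcal N(0,s^2I_d)$.

In any sweep, $x^k_r$ is computed from estimates with indices smaller than $r$. By induction, all query points used at index $t$ are functions of $x_0,v_0$ and of the users and randomness at indices below $t$. They are therefore independent of the users and noise at index $t$. This holds even though different indices are processed in parallel. Hence $\zeta_t$ has the independence required by Lemma 2.1.

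We apply that lemma with $\rho_t=7\sigma\Lambda\sqrt{|I_t|}$. Its condition on $N$ holds because $b/\lambda=2/\omega^2$. Since $ds^2=O(\nu^2\sigma^2\Lambda)$, for large $C_0$ we have
$$\Gamma=\gamma\sigma^2\cdot O\left(\frac{\Lambda^4}{\omega^2N}+\frac{\Lambda^3\nu^2}{\omega^2N^2}\right)\le\frac{\gamma\sigma^2}{12}.$$
Thus $\Xi\le2\Lambda\gamma\sigma^2$. It remains to show that $\|e_t\|\le\rho_t$ for all $t$.

**The good event.** With probability at least $1-6n'\xi$, the conclusions of Lemma 2.1 hold, all local computations succeed, and the following are true.

1. The noise in each $\mathrm{Sum}_{c_k}$ has norm at most $c_k\nu\sqrt\Lambda$.
2. Each user asked for a single gradient, at a point $x$, has $\|\nabla g_\gamma(x,Z)-\nabla G_\gamma(x)\|\le2\sigma\sqrt\Lambda$.
3. At each index $t$, the sum of all exact, unclipped query values is within $4\sigma\Lambda\sqrt{|I_t|}$ of its mean given the query points.

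Item 1 is Gaussian concentration. Items 2 and 3 follow from Lemmas A.1 and A.2. In item 3 there are at most $J|I_t|m$ samples, each with influence at most $4L/m$. We work on this event from now on.

**The sweeps converge.** Fix a block, and let $D_k=\max_r\|x_r^{k+1}-x_r^k\|$. Clipping and item 1 give
$$\|A^{k+1}_t-A^k_t\|\le c_k(|I_t|+\nu\sqrt\Lambda).$$
Within the block, a chain contains at most $J$ intervals, of total length at most $B$. Also $J\nu\sqrt\Lambda\le\omega N/120\le B$. Unrolling (2) and (3) therefore gives
$$D_k\le B\cdot2\eta\,(2Bc_k+\lambda BD_k).$$
Since $\eta B^2\le\gamma/36$ and $\lambda\gamma\le1$, we conclude that
$$D_k\le\gamma c_k/4.\tag{10}$$

**No message is clipped.** Assume inductively that $\|e_r\|\le\rho_r$ for all $r<t$. For $1\le r\le t$, Lemma 2.1(a) gives $\|\nabla U(x_r)\|\le4\sigma\sqrt\Lambda$. Strong convexity gives
$$\lambda\|x_r-y\|\le\|\nabla U(x_r)\|+\sqrt{2\lambda U(y)}\le6\sigma\sqrt\Lambda.$$
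Hence $\|\nabla G_\gamma(x_r)\|\le10\sigma\sqrt\Lambda$.

By (10), $\|x_r^0-x_r\|\le\gamma c_0/2$. So each single-gradient message at index $t$ has norm at most
$$10\sigma\sqrt\Lambda+c_0/2+2\sigma\sqrt\Lambda+\sigma/N\le c_0\le\bar c.$$
In a sweep $k\ge1$, smoothness bounds each message by $D_{k-1}/\gamma+2\sigma/N\le c_k$. Thus nothing is clipped at index $t$.

**The error is small.** For short $t$, the mean in item 3 telescopes to $\sum_{r\in I_t}\nabla G_\gamma(x_r^{J-1})$. Adding the sampling error, the computation error and the effect of the last sweep gives
$$\|e_t\|\le4\sigma\Lambda\sqrt{|I_t|}+\frac{2J|I_t|\sigma}N+\frac{|I_t|D_{J-1}}\gamma\le\rho_t.$$
For the other indices, the same bound holds without the last term. This completes the induction, and Lemma 2.1(b) proves the claim. ∎

**Proof of Theorem C.1.** Put
$$a_i=\gamma_i\sigma^2=2^{-i}\sigma R,\qquad\lambda_i=\omega_i^2/\gamma_i,\qquad G_i=G_{\gamma_i},\qquad V_i=G_i+\tfrac{\lambda_i}2\|\cdot-y_i\|^2.$$
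Let $x_i^*$ minimize $V_i$, and set $V_i^*=V_i(x_i^*)$ and $\Delta_i=V_i(y_i)-V_i^*$. Projection onto $\mathcal X$ does not increase the distance to any point of $\mathcal X$. It therefore does not increase $V_i$, and so $x_i^*\in\mathcal X$.

**Users and rounds.** An epoch in phase $i$ uses at most $2N_i\Lambda^2$ users and $O(\Lambda/\omega)$ rounds. There are $l\le\Lambda/22$ phases, each with at most $\Lambda$ epochs. With (9), this gives both counts. The failure probabilities in Lemma C.2 add up to at most $6n\xi=1/(nm)$. Assume that no failure occurs.

**Every phase starts warm.** We show by induction that $\Delta_i\le22\,i\,a_i$, which is at most $\Lambda a_i$. For $i=1$, Lemma A.1 gives $\Delta_1\le R^2/(2\gamma_1)+2a_1=4a_1$.

Suppose the claim holds for $i$. The conclusion of Lemma C.2 preserves its hypothesis, so we can iterate it through the phase. This gives
$$V_i(y_{i+1})-V_i^*\le0.85^{7\ln(2\Lambda)}\Lambda a_i+a_i/2\le a_i.\tag{11}$$

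Let $h=\nabla G_i(x_i^*)=\lambda_i(y_i-x_i^*)$. We claim that
$$\|h\|\le\sigma\qquad\text{and}\qquad\|h\|^2\le44\,i\,\omega_{i+1}^2\sigma^2.\tag{12}$$
If $2^{-i}\ge\omega$, then $\|h\|\le\lambda_iR=\omega_i\sigma$ and $\omega_i\le2\omega_{i+1}$, so (12) holds. Otherwise $\omega_i=\omega_{i+1}=\omega$. Strong convexity then gives $\|h\|^2\le2\lambda_i\Delta_i\le44\,i\,\omega^2\sigma^2$, and this is at most $\sigma^2$ by (8).

The affine function $\ell(x)=G_i(x_i^*)+\langle h,x-x_i^*\rangle$ lies below $G_i$, and
$$V_i(x)-V_i^*=G_i(x)-\ell(x)+\tfrac{\lambda_i}2\|x-x_i^*\|^2.$$
Write $y=y_{i+1}$. By (11), $G_i(y)\le\ell(y)+a_i$.

Let $y'\in\mathcal X$ attain $F_{\gamma_i}(y)$, and put $D=\|y-y'\|^2/(2\gamma_i)$. Lemma A.1 gives $F(y')+D\le\ell(y)+3a_i$. On the other hand,
$$F(y')\ge G_i(y')\ge\ell(y)-\sigma\|y-y'\|\ge\ell(y)-a_i-D/2.$$
Hence $D\le8a_i$. Since $\gamma_{i+1}=\gamma_i/2$,
$$G_{i+1}(y)\le F(y')+2D\le\ell(y)+11a_i\le G_i(y)+11a_i.\tag{13}$$

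Finally, $G_{i+1}\ge G_i\ge\ell$, so $V_{i+1}^*\ge\ell(y)-\|h\|^2/(2\lambda_{i+1})$. With (12) and (13), this gives
$$\Delta_{i+1}\le11a_i+22\,i\,a_{i+1}=22(i+1)a_{i+1},$$
which completes the induction.

**Excess risk.** Let $i_0$ be the last index with $2^{-i_0}\ge\omega$. Then $1\le i_0\le l$ and $\lambda_{i_0}R^2=a_{i_0}\le2\omega\sigma R$. Evaluating $V_{i_0}$ at a minimizer of $F$ and using (11) gives $G_{i_0}(y_{i_0+1})\le F^*+1.5\,a_{i_0}$. For later phases, (11) and (13) give
$$G_{i+1}(y_{i+2})\le G_{i+1}(y_{i+1})+a_{i+1}\le G_i(y_{i+1})+11.5\,a_i.$$
Summing, $G_l(y_{l+1})\le F^*+25a_{i_0}$. On $\mathcal X$, Lipschitz continuity and Lemma A.1 give
$$F\le F_{\gamma_l}+\gamma_lL^2/2\le G_l+(2+m/2)a_l\le G_l+3\sigma R/n.$$
Therefore $F(y_{l+1})-F^*\le53\,\omega\sigma R$.

**Gradient complexity.** A user solves at most two $1/\gamma_i$-strongly convex problems, each to distance $\gamma_i\sigma/N_i$. Starting from the projection of the query point, the initial gap is at most $\gamma_iL^2/2$. The proximal subgradient method needs $O(mN_i^2)$ steps, each using $m$ subgradients.

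For smooth losses we use [All17]. Given an average of $m$ convex $\beta$-smooth functions plus a $1/\gamma$-strongly convex proximal term, it reduces the expected gap by a factor $M$ using $O((m+\sqrt{m\beta\gamma})\log M)$ gradients. By Markov's inequality, $\log M=O(\Lambda)$ suffices here.

By (9), phase $i$ has $O(n\omega/(\omega_i\Lambda))$ users. Since $\sum_i(\omega/\omega_i)2^{-i/2}=O(\sqrt\omega)$, the total is $O(\Lambda nm+n\sqrt{m\beta\omega R/\sigma})$, as claimed. ∎

**Proof of Corollary 3.2.** We use the following result [IKOS06, BBGN20]. Suppose each of $k$ users splits an element of $\mathbb Z_M$ into $O(\log(Mk/\tau))$ uniform additive shares. Then the shuffled shares can be simulated from the sum of the inputs, up to total variation distance $\tau$.

Run Algorithm 2 with $K=n$ and privacy parameters $(\varepsilon,\delta/2)$. Consider a group of size $k$ with noise level $s_0$. Its $i$-th member adds $\mathcal N(0,(s_0^2/k)I_d)$ to their clipped value, obtaining $w_i$. They round $w_i$ to the nearest point $[w_i]$ of a grid $h\mathbb Z^d$. They then send shares of each coordinate, labeled by group and coordinate. We take $M$ large enough that wrap-around has probability at most $\tau$.

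Almost surely,
$$\sum_i[w_i]=\Big[w_1+\sum_{i>1}[w_i]\Big].$$
Condition on the clipped values and on $w_2,\dots,w_k$. The vector being rounded on the right is then a Gaussian, whose mean is within $kh\sqrt d$ of the conditional mean of $\sum_iw_i$. So $\sum_i[w_i]$ is within total variation $k^{3/2}h\sqrt d/s_0$ of $[\sum_iw_i]$.

The server adds a uniform point of the grid cell centered at $0$. Applied to $[\sum_iw_i]$, this gives a law within $dh/s_0$ of that of $\sum_iw_i$, which is the ideal Gaussian sum.

Take $h/s_0$ and $\tau$ to be sufficiently small inverse polynomials in $n,m,d,1/\delta$. Each group's messages are then $(\varepsilon,\delta)$-DP, so the whole protocol is too. By a hybrid argument over the groups, the output law changes by at most $1/(nm)$ in total variation. This preserves the risk bound.

If $m=1$ and the conditions on $n$ fail, the stated bound is trivial up to logarithmic factors. ∎

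## D Proof of Theorem 4.1

**Part (a).** Let $f(x,z)=-L\langle x,z\rangle/\sqrt d$. Let $z\in\{\pm1\}^d$ have independent coordinates with mean $\vartheta\in[-a,a]^d$, where $a\le1/2$. The score $W_i$ of user $i$ has coordinates
$$W_{i,r}=\sum_{z\in Z_i}\frac{z_r-\vartheta_r}{1-\vartheta_r^2}.$$
It has mean zero, covariance at most $\frac43mI_d$, and norm at most $2m\sqrt d$.

Fix $\vartheta$. Let $M$ be the conditional mean of $\sum_iW_i$ given the server's view, including its random coins. Once a group has answered, later releases depend on its data only through the view so far. Thus $M=\sum_gM_g$, where $M_g$ is the conditional mean of group $g$'s total score just after its release. The $M_g$ are martingale differences.

Condition on the view before a group of size $k$ answers. Write $M_g=\phi(Y)$, where $Y$ is the group's release, and let
$$V=\mathbb E\|\phi(Y)\|^2=\sum_{i\in g}\mathbb E\langle\phi(Y),W_i\rangle.$$
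Let $Y'$ be the release when user $i$ is replaced by an independent copy. Put $X=\langle\phi(Y),W_i\rangle$ and $X'=\langle\phi(Y'),W_i\rangle$. Both are bounded by $4km^2d$ in absolute value. Moreover, $\mathbb EX'=0$ and $\mathbb EX'^2\le\frac43mV$.

Applying DP to the positive and negative parts gives
$$\mathbb EX\le\sinh(\varepsilon)\,\mathbb E|X'|+8\delta km^2d\le2\varepsilon\sqrt{mV}+8k\varepsilon^2m.$$
Sum over $i\in g$ and solve the resulting quadratic inequality. This gives $V\le16k^2\varepsilon^2m$.

The squared group sizes add up to at most $nK$. Conditional Jensen also gives $\mathbb E\|M\|^2\le2nmd$. Hence
$$\mathbb E\|M\|^2\le\mathcal I:=\min\{16\varepsilon^2nKm,\ 2nmd\}.$$

Now draw $\vartheta$ uniformly from $[-a,a]^d$, and let $\hat x$ be the output. We have $\partial_r\mathbb E_\vartheta\hat x_r=\mathbb E_\vartheta[\hat x_rM_r]$. Integration by parts gives
$$\mathbb E\langle\hat x,\vartheta\rangle=\mathbb E\sum_r\frac{a^2-\vartheta_r^2}2\,\hat x_rM_r\le\frac{a^2R\sqrt{\mathcal I}}4.$$
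Since $\mathbb E\|\vartheta\|\ge a\sqrt d/2$, the expected excess risk is
$$\frac L{\sqrt d}\,\mathbb E\Big[\frac R2\|\vartheta\|-\langle\hat x,\vartheta\rangle\Big]\ge\frac{LRa}4\left(1-a\sqrt{\mathcal I/d}\right).$$
Taking $a=\frac12\min\{1,\sqrt{d/\mathcal I}\}$ proves (a).

**Part (b).** By a volume argument, $\mathcal X$ contains $4^d$ points at pairwise distance at least $R/8$. Let $P$ be the point mass at a uniformly chosen one, and let $f(x,z)=L\|x-z\|$.

Between any two inputs, a Gaussian sum over $k$ users has KL divergence at most $2k^2/\kappa_0^2$. By the chain rule, the server's view carries at most $2nK/\kappa_0^2\le d/3$ nats about the chosen point. By Fano's inequality, the output is at distance at least $R/16$ from that point with probability at least
$$1-\frac{d/3+\ln2}{d\ln4}\ge\frac14.$$
The expected excess risk is therefore at least $LR/64$. ∎

## E Limitations

The constants and logarithmic factors are large, and we have not optimized them. Privacy assumes that the aggregator or shuffler works as specified and that group members add their shares of the noise. Utility assumes i.i.d. data and convex Lipschitz losses.

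The trusted-server algorithms of [AL24, LLA24] need only $\widetilde O(1/\varepsilon)$ users, whereas ours needs $nK\ge\widetilde\Omega(d/\varepsilon^2)$. Theorem 4.1(b) shows that this is necessary for Gaussian sums. It does not apply to other aggregation mechanisms.
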